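\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M_0}
\newcommand{\RL}{\mathcal R(\Lambda)}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Kreiss estimates for prescribed poles]{Bounding transients via the Kreiss system norm when the poles are prescribed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Apkarian and Noll bound the transient peak of a stable, strictly proper linear system of order $n$ by $en$ times its Kreiss system norm. We determine the best factor for every prescribed list of poles, up to absolute constants. It is an effective order $N\le 2n$, which is read off the group delay of the all-pass filter with these poles and may stay bounded as $n\to\infty$. When all poles have damping ratio at least $\zeta>0$, the best factor is $eW+O_\zeta(W^{3/4})$. Here $2\pi W$ is the weak $L^1$-norm of the group delay, whose ordinary $L^1$-norm is $2\pi n$. For real poles, $en$ can be replaced by $\frac e\pi(1+\sqrt n)^2$, and the leading constant $e/\pi$ is optimal. The same results hold for the matrix exponential in the spectral norm, where optimality refers to matrices with unrestricted Kreiss constant.
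\end{abstract}

\maketitle

\section{Introduction}
A locally stable equilibrium of a nonlinear system $\dot x=Ax+\phi(x)$ can have a small region of attraction when the linearization amplifies perturbations before it damps them. Apkarian and Noll \cite{AN} counter this effect by feedback. For a stable channel $G(s)=C(sI-A)^{-1}B$, they measure amplification by the transient peak norm
\[
\M(G)=\sup_{t\ge0}\overline\sigma(Ce^{At}B).
\]
Since this norm is hard to optimize, they minimize the Kreiss system norm
\[
\K(G)=\sup_{\re s>0}\re(s)\,\overline\sigma(G(s))
\]
in its place. The substitution rests on the estimate \cite[Theorem 2]{AN}
\begin{equation}\label{AN}
\K(G)\le\M(G)\le en\,\K(G),
\end{equation}
where $n$ is the size of $A$. For $B=C=I$ the two norms are written $M_0(A)$ and $K(A)$, and (\ref{AN}) is the Kreiss matrix theorem \cite{Kreiss} in the form obtained by LeVeque and Trefethen \cite{LT} and Spijker \cite{Spijker}.

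Over all systems of order $n$, linear growth of the factor cannot be avoided; see \cite{LT,Kra}. A designer, however, knows the closed-loop poles and often constrains them. Our goal is to find the factor which should replace $en$ once the poles are given. The answer depends on them through the group delay $\tau$ of the all-pass filter with the same poles, a positive function with integral $2\pi n$.

For arbitrary stable poles, the best factor is comparable to an integer $N\le 2n$ which counts well separated frequencies in the level sets of $\tau$ (Theorem \ref{thm1}). This characterizes the families of pole lists on which $\K$ and $\M$ are equivalent uniformly in the order. For poles with damping ratio bounded below by a fixed $\zeta>0$, we obtain the exact leading term: the $L^1$-norm of $\tau$, which is implicit in (\ref{AN}), has to be replaced by its weak $L^1$-norm (Theorem \ref{thm2}). In particular, for real systems and $\zeta\ge1/\sqrt2$, the worst case is $en/(\pi\zeta)+O(n^{3/4})$ (Corollary \ref{cor2}).

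Several earlier results replace $n$ by a smaller quantity, mostly in discrete time. Vitse \cite{Vitse} works with the degree of the minimal polynomial and links optimal constants to interpolation in Besov spaces. Nikolski \cite{Nik} obtains sublinear bounds for unimodular spectra from the geometry of the eigenvectors. Nguyen-Cung and Nguyen \cite{NN} use the inertia of an indefinite metric in which the matrix is selfadjoint. El-Fallah and Ransford \cite{ER} determine power growth from the size of a subset of the circle, under a resolvent condition stronger than that of Kreiss. Li and Zhou \cite{LZ} prescribe the minimal polynomial, and use the maximum of the discrete analogue of $\tau$, to study a different ratio, that of the best quadratic Lyapunov bound to the peak. We know of no earlier two-sided description of the factor in (\ref{AN}) by the location of the poles.

Our methods come from model spaces. Baranov \cite{Bar} uses the distance to a level set of an inner function in Bernstein inequalities, and Baranov and Zarouf \cite{BZ} treat Spijker's arc length inequality in this setting. We also use Frostman shifts \cite{Gar} and the maximum principle argument of Bernstein and Walsh.

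Section \ref{s2} defines the effective order and states the two theorems. Section \ref{s3} treats arbitrary poles and Section \ref{s4} damped poles. Section \ref{s5} applies the results to specific pole configurations, and Section \ref{s6} concludes.

\section*{Notation}
Systems are stable and strictly proper, and their data may be complex. The impulse response of $G$ is $g$. The largest singular value is $\overline\sigma$, and $|E|$ is the Lebesgue measure of $E\subset\mathbb R$. A set is $r$-separated if distinct points of it have distance at least $r$. The open disc with centre $z$ and radius $r$ is $D(z,r)$, and $H^2$ is the Hardy space of the right half-plane. We write $X\lesssim Y$ if $X\le cY$, and $X\asymp Y$ if also $Y\lesssim X$. Implied constants are absolute unless stated otherwise.

\section{Effective order of a list of poles}\label{s2}
Let $\Lambda=(\lambda_1,\dots,\lambda_n)$ be a list of complex numbers, repetitions allowed, with $a_k:=-\re\lambda_k>0$. We call $\Lambda$ \emph{symmetric} if it is invariant under conjugation, with multiplicities. Put
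\[
\mu(s)=\prod_{k=1}^n(s-\lambda_k),\qquad \RL=\{P/\mu: P\text{ a polynomial},\ \deg P<n\}.
\]
A system has \emph{poles in $\Lambda$} if all its entries belong to $\RL$. This holds for $C(sI-A)^{-1}B$ whenever $\mu(A)=0$. We study
\[
\Gamma(\Lambda)=\sup_G\frac{\M(G)}{\K(G)},\qquad \Gamma_0(\Lambda)=\sup_A\frac{M_0(A)}{K(A)},
\]
where $G$ runs over the nonzero systems with poles in $\Lambda$, and $A$ over the $n\times n$ matrices with minimal polynomial $\mu$. Then $1\le\Gamma_0\le\Gamma\le en$.

The all-pass filter with poles $\Lambda$ and its group delay are
\begin{equation}\label{theta}
\Theta(s)=\prod_{k=1}^n\frac{s+\overline{\lambda_k}}{s-\lambda_k},\qquad
\tau(\omega)=-\frac{\Theta'(i\omega)}{\Theta(i\omega)}=\sum_{k=1}^n\frac{2a_k}{|i\omega-\lambda_k|^2}.
\end{equation}
We have $|\Theta|<1$ in the right half-plane, $\Theta(-\overline s)=1/\overline{\Theta(s)}$, and $\int\tau=2\pi n$. For $t>0$ let $E_t=\{\omega:\tau(\omega)\ge t\}$ be the set of frequencies which the filter delays by at least $t$. We define
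\begin{align*}
N=N(\Lambda)&=\max_{t>0}\ \max\{\#S: S\subset E_t\text{ is $2\pi/t$-separated}\},\\
W=W(\Lambda)&=\frac1{2\pi}\sup_{t>0}\,t\,|E_t|,
\end{align*}
and call $N$ the \emph{effective order}. Informally, it counts the frequencies which are still active at time $t$ and can be told apart by that time.

\begin{theorem}\label{thm1}
There are absolute constants $c_0,c_1>0$ such that, for every list $\Lambda$ in the open left half-plane and every system $G$ with poles in $\Lambda$,
\begin{equation}\label{upper}
\M(G)\le c_1N(\Lambda)\,\K(G).
\end{equation}
For each such list this is optimal up to the constant:
\[
c_0N(\Lambda)\le\Gamma_0(\Lambda)\le\Gamma(\Lambda)\le c_1N(\Lambda).
\]
\end{theorem}

For $0<\zeta\le1$ we call $\Lambda$ \emph{$\zeta$-damped} if $a_k\ge\zeta|\lambda_k|$ for all $k$.

\begin{theorem}\label{thm2}
For every $\zeta\in(0,1]$ there is a constant $c_\zeta$ such that every $\zeta$-damped list $\Lambda$ satisfies
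\[
eW-c_\zeta W^{3/4}\le\Gamma_0(\Lambda)\le\Gamma(\Lambda)\le eW+c_\zeta W^{3/4}.
\]
\end{theorem}

For symmetric $\Lambda$, the lower bounds in both theorems already hold over real matrices.

\begin{remark}
Our proof gives a large value of $c_1$, so (\ref{AN}) remains numerically better than (\ref{upper}) unless $N$ is much smaller than $n$. The lower bounds use matrices with $K(A)\to\infty$. They do not address growth at a fixed Kreiss constant, for which see \cite{STW,Nik,CTY}.
\end{remark}

Two reductions will be used throughout. First, upper bounds need only be proved for scalar $G$, since they can then be applied to $\xi^HG\eta$ for unit vectors $\xi,\eta$. Second, the time scaling $g(t)\mapsto g(\alpha t)$, $\alpha>0$, replaces $\Lambda$ by $\alpha\Lambda$ and $\tau(\omega)$ by $\tau(\omega/\alpha)/\alpha$. It preserves $\K$, $\M$, $N$, $W$ and the damping ratios.

Lower bounds pass from systems to matrices by a degenerating similarity. This device underlies the scaled Jordan blocks of \cite{LT} and also appears in \cite[Appendix A]{LZ}.

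\begin{lemma}\label{matrix}
For nonzero $G\in\RL$ we have
\[
\Gamma_0(\Lambda)\ge\frac{\M(G)-|g(0)|}{\K(G)+|g(0)|}.
\]
If $\Lambda$ is symmetric, this holds with $\Gamma_0$ restricted to real matrices.
\end{lemma}

\begin{proof}
Subtracting $g(0)e^{\lambda_1t}$ from $g$ changes each norm by at most $|g(0)|$, and the claim is trivial if the difference vanishes. We may therefore assume $g(0)=0$. If $\Lambda$ is symmetric, multiply $g$ by a unimodular number so that it is positive at a maximum point of $|g|$, and take the real part. The transform stays in $\RL$, the peak is unchanged, and $\K$ does not increase.

Write $G(s)=c(sI-A)^{-1}b$ with $A$ the companion matrix of $\mu$. Since $cb=g(0)=0$ and $b,c\ne0$, a change of basis, real if the data are real, gives $c=e_1^T$ and $b=e_n$. Let $S=\operatorname{diag}(\gamma,1,\dots,1,\gamma^{-1})$. As $\gamma\to\infty$, we have $\gamma^{-2}SXS^{-1}\to X_{1n}e_1e_n^T$ uniformly on bounded sets of matrices $X$. We apply this to the bounded families $e^{At}$, $t\ge0$, and $\re(s)(sI-A)^{-1}$, $\re s>0$. It follows that $M_0(SAS^{-1})/K(SAS^{-1})\to\M(G)/\K(G)$.
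\end{proof}

\begin{lemma}\label{basic}
We have $1\le N\le2n$. Each $E_t$ is covered by $N$ intervals of length $4\pi/t$, so that $W\le2N$. The concatenation of two lists satisfies $N(\Lambda\cup\Lambda')\le2N(\Lambda)+2N(\Lambda')$.
\end{lemma}

\begin{proof}
The set $E_t$ is nonempty for small $t$. It is the set where the polynomial $(t-\tau(\omega))|\mu(i\omega)|^2$ of degree $2n$ is nonpositive. Hence it consists of at most $n$ compact intervals, and their total length is at most $2\pi n/t$. A $2\pi/t$-separated set has at most $1+\ell t/2\pi$ points in an interval of length $\ell$, so $N\le2n$. The covering intervals are centred at the points of a maximal $2\pi/t$-separated subset of $E_t$. Finally, $E_t(\Lambda\cup\Lambda')\subset E_{t/2}(\Lambda)\cup E_{t/2}(\Lambda')$, and every $2\pi/t$-separated set is the union of two $4\pi/t$-separated sets.
\end{proof}

\section{Norm estimates for arbitrary poles}\label{s3}
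The proof of (\ref{AN}) bounds the length of the curve $\omega\mapsto G(x+i\omega)$ by the degree of $G$ and its maximum on the line $\re s=x$. We bound the same length using the Kreiss condition at all distances from the imaginary axis. The distance which matters at the frequency $\omega$ is
\[
d(\omega)=\operatorname{dist}(i\omega,Z),\qquad Z=\{z:|\Theta(z)|\le1/2\}.
\]
The set $Z$ is compact, lies in the open right half-plane, and contains the zeros $z_k=-\overline{\lambda_k}$ of $\Theta$.

\subsection{Level sets of the all-pass filter}

\begin{lemma}\label{level}
{\rm(a)} If $\Theta$ has no zero in $D(i\omega,r)$, then $|\Theta(r+i\omega)|\le e^{-r\tau(\omega)/4}$.

{\rm(b)} For every $\delta>0$ we have $|\{\omega:d(\omega)\le\delta\}|\le170N\delta$.
\end{lemma}

\begin{proof}
For $z=x+iy$ we use the identities
\[
|z-\lambda_k|^2=|z-z_k|^2+4xa_k,\qquad |iy-\lambda_k|=|iy-z_k|.
\]
(a) Let $z=r+i\omega$. Since $|i\omega-\lambda_k|\ge r$, we have $|z-\lambda_k|\le2|i\omega-\lambda_k|$. Therefore
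\[
|\Theta(z)|^2=\prod_k\Big(1-\frac{4ra_k}{|z-\lambda_k|^2}\Big)\le\exp\Big(-\sum_k\frac{ra_k}{|i\omega-\lambda_k|^2}\Big)=e^{-r\tau(\omega)/2}.
\]
(b) Let $z=x+iy\in Z$. If $|z-z_k|\le x/2$ for some $k$, then $\tau(\im z_k)\ge2/a_k\ge4/(3x)$. Otherwise $|iy-z_k|\le3|z-z_k|$ for all $k$, and
\[
\log2\le\frac12\sum_k\log\Big(1+\frac{4xa_k}{|z-z_k|^2}\Big)\le9x\tau(y).
\]
In both cases $y$ is within distance $x/2$ of $E_{1/(13x)}$. Hence $d(\omega)\le\delta$ implies that $\omega$ is within distance $3\delta/2$ of $E_{1/(13\delta)}$. By Lemma \ref{basic}, the set of these $\omega$ has measure at most $(52\pi+3)N\delta$.
\end{proof}

\subsection{The upper bound}
Let $v\ge0$ be continuous on $\mathbb R$ with $v(\omega)=O(|\omega|^{-1/4})$ at infinity. Let $v^*$ be its centred Hardy--Littlewood maximal function and $v^*_\pm$ its one-sided maximal functions, so that $v^*\le\frac12(v^*_++v^*_-)$. By the inequality of F.~Riesz \cite{Riesz}, the bounded set $E=\{v^*_\pm>y\}$ satisfies $y|E|\le\int_Ev$ for every $y>0$. Put
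\[
[f]=\sup_{y>0}y\,|\{|f|>y\}|^{1/4},\qquad\|f\|_*=\sup_{0<|E|<\infty}|E|^{-3/4}\int_E|f|.
\]
The second expression is a norm. Chebyshev's inequality and decreasing rearrangement give $[f]\le\|f\|_*\le\frac43[f]$. Riesz's inequality gives $[v^*_\pm]\le\|v\|_*$, and hence
\begin{equation}\label{riesz}
\|v^*\|_*\le\tfrac43\|v\|_*<\infty.
\end{equation}

\begin{proposition}\label{arc}
For $G\in\RL$ and $x>0$ we have
\[
x\int_{\mathbb R}|G'(x+i\omega)|\,d\omega\lesssim N\,\K(G).
\]
\end{proposition}

\begin{proof}
Let $\K(G)=1$. The function $F=G/\Theta$ is strictly proper and its poles lie in $Z$. Thus $|F|^{1/4}$ is subharmonic on each disc $D_\omega=D(i\omega,d(\omega))$. Let $V(\omega)$ be its area mean over $D_\omega$, and let $v(\omega)=|F(i\omega)|^{1/4}$.

On the right half of $D_\omega$ we have $|F(s)|\le2/\re s$. Writing $d=d(\omega)$, this half contributes to $V(\omega)$ at most
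\[
\frac1{\pi d^2}\int_0^d2d\,(2/a)^{1/4}\,da\le2d^{-1/4}.
\]
In the left half-plane $|F|^{1/4}$ is bounded and subharmonic, so it is dominated by the Poisson integral of $v$. The convolution of a Poisson kernel with the indicator of an interval centred at $0$ is even and decreases on $[0,\infty)$. Integrating over vertical chords, we see that the mean of the Poisson integral over the left half of $D_\omega$ equals $(\kappa*v)(\omega)$, for an even probability density $\kappa$ which decreases on $[0,\infty)$. This is at most $v^*(\omega)$. We obtain
\[
v\le V\le2d^{-1/4}+\tfrac12v^*.
\]
By (\ref{riesz}), $\|v\|_*\le\|V\|_*\le2\|d^{-1/4}\|_*+\frac23\|v\|_*$. As $\|v\|_*$ is finite, the last term can be absorbed, and Lemma \ref{level}(b) gives $\|V\|_*\le6\|d^{-1/4}\|_*\lesssim N^{1/4}$. The function $U=\max(V^4,1/d)$ therefore satisfies
\begin{equation}\label{weak}
|\{U>y\}|\lesssim N/y\qquad(y>0).
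\end{equation}

We claim that
\begin{equation}\label{pointwise}
|G'(x+i\omega)|\le\min\{4/x^2,\ 4096\,U(\omega)^2\}.
\end{equation}
The first bound is Cauchy's estimate on a disc of radius $x/2$. It implies the second when $d\le8x$. Suppose that $d>8x$. By reflection, $|\Theta|\le2$ on $D_\omega$. For $|s-i\omega|\le d/4$, the mean value inequality on $D(s,d/2)\subset D_\omega$ gives $|F(s)|^{1/4}\le4V(\omega)$, so that $|G(s)|\le512\,V(\omega)^4$. Cauchy's estimate on $D(x+i\omega,d/8)$ now proves (\ref{pointwise}).

By (\ref{weak}) and (\ref{pointwise}), the set where $|G'(x+i\,\cdot)|>y$ has measure $\lesssim Ny^{-1/2}$, and it is empty for $y\ge4/x^2$. Integration over $y$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm1}]
As in \cite{LT,AN}, Laplace inversion gives
\[
t\,g(t)e^{-xt}=-\frac1{2\pi}\int_{\mathbb R}G'(x+i\omega)e^{i\omega t}\,d\omega .
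\]
For $t>0$ choose $x=1/t$ and apply Proposition \ref{arc}. The case $t=0$ follows by continuity.
\end{proof}

\subsection{Attainment up to a constant}
We look for about $N$ exponentials which add up at one instant, while their transforms cancel in pairs. Their exponents will be reflections of points where $\Theta$ takes a common small value. A single multiplier then moves all poles into $\Lambda$.

\begin{lemma}\label{two}
Let $0<w\le1/2$ and $r=12\log(4/w)$. If $\tau(\omega)\ge1$, then $\Theta$ takes at least one of the values $0$, $w$ in $D(i\omega,r)$.
\end{lemma}

\begin{proof}
The Frostman shift $\Theta_w=(\Theta-w)/(1-w\Theta)$ is a rational inner function of degree $n$ with $\Theta_w(\infty)=1$. It is therefore of the form (\ref{theta}) for another list. Its group delay is $(1-w^2)|1-w\Theta|^{-2}\tau\ge\tau/3$. If neither $\Theta$ nor $\Theta_w$ vanished in the disc, Lemma \ref{level}(a) would give, at $z=r+i\omega$,
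\[
w\le|\Theta(z)|+2|\Theta_w(z)|\le3e^{-r/12}=3w/4,
\]
which is impossible.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm1}]
Fix an absolute constant $w\in(0,1/2]$ so small that $r=12\log(4/w)$ satisfies
\begin{equation}\label{w}
27c_1w\le1/(240r).
\end{equation}
Since $\Gamma_0\ge1$, we may assume $N\ge4r$. After scaling, $E_1$ contains a $2\pi$-separated set of $N$ points. Keeping every $\lceil r/2\rceil$-th point leaves at least $N/r$ points which are $3r$-separated. We apply Lemma \ref{two} to each of them. One value $\beta\in\{0,w\}$ occurs for at least half of them. Reflecting the corresponding points in the imaginary axis, we obtain a list $\Lambda'=(\nu_1,\dots,\nu_{2p})$ with $N/(8r)\le p\le N/2$ and
\[
\Theta(-\overline{\nu_l})=\beta,\qquad-r<\re\nu_l<0,\qquad\im\nu_{l+1}-\im\nu_l\ge r.
\]
For unimodular numbers $\varepsilon_k$ put
\[
R(s)=\sum_{k=1}^p\varepsilon_k\Big(\frac1{s-\nu_{2k}}-\frac1{s-\nu_{2k-1}}\Big)
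=\sum_{k=1}^p\varepsilon_k\int_{[\nu_{2k-1},\nu_{2k}]}\frac{dz}{(s-z)^2}.
\]
The segments lie in the left half-plane and have disjoint projections on the imaginary axis. Along them $|dz|\le\sqrt2\,d(\im z)$. Hence, for any choice of the $\varepsilon_k$,
\begin{equation}\label{KR}
\K(R)\le\sup_{x>0}\sqrt2\int_{\mathbb R}\frac{x\,dy}{x^2+y^2}=\sqrt2\,\pi .
\end{equation}

Let $\Delta_k=\im(\nu_{2k}-\nu_{2k-1})\ge r$. For $0\le t\le2/r$ we have
\[
|e^{\nu_{2k}t}-e^{\nu_{2k-1}t}|\ge2e^{-2}|\sin(\Delta_kt/2)|\ge e^{-2}(1-\cos\Delta_kt).
\]
The mean of the right side over $[0,2/r]$ is at least $e^{-2}/2>1/15$. So at some instant the sum of the left sides over $k$ is at least $p/15$. We choose the $\varepsilon_k$ to align the terms at that instant. Then $\M(R)\ge p/15\ge N/(120r)$.

Now let $G=(1-\beta\Theta)R$. If $\beta=0$, the $\nu_l$ are distinct members of $\Lambda$. If $\beta=w$, then $\Theta(\nu_l)=1/w$, and the first factor cancels the simple poles of $R$. In both cases $G\in\RL$. Moreover $G(s)=O(s^{-2})$ at infinity, so $g(0)=0$, and (\ref{KR}) gives $\K(G)\le\frac32\sqrt2\,\pi<7$.

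The function $\Theta R$ has poles in $\Lambda\cup\Lambda'$, and $N(\Lambda\cup\Lambda')\le2N+8p\le6N$ by Lemma \ref{basic}. The upper bound (\ref{upper}), which is already proved, yields $\M(\Theta R)\le6c_1N\,\K(R)\le27c_1N$. By (\ref{w}),
\[
\M(G)\ge\frac N{120r}-27c_1wN\ge\frac N{240r}.
\]
Lemma \ref{matrix} gives $\Gamma_0\ge N/(1680r)$.
\end{proof}

\section{Norm estimates for damped poles}\label{s4}
In this section $\Lambda$ is $\zeta$-damped. Implied constants may depend on $\zeta$, and on the order $l$ of a derivative where one occurs. We write
\[
m(\Lambda)=\max_{\varrho>0}\#\{k:\varrho\le|\lambda_k|<2\varrho\}
\]
for the largest number of poles in one octave.

\subsection{Regularity of the group delay}

\begin{lemma}\label{sector}
{\rm(a)} $W\asymp\sup_\omega|\omega|\tau(\omega)\asymp m(\Lambda)$. In particular $W\gtrsim1$.

{\rm(b)} For $\omega\ne0$, $l\ge1$ and real $x$ with $|x|\le\zeta|\omega|/4$,
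\[
|\tau^{(l)}(\omega)|\lesssim\frac{\tau(\omega)}{|\omega|^l},\qquad
\log|\Theta(x+i\omega)|=-x\tau(\omega)\Big(1+O\Big(\frac{|x|}{|\omega|}\Big)\Big).
\]

{\rm(c)} If $G\in\RL$ and $\K(G)=1$, then $|sG(s)|\lesssim W\max(1,|\Theta(s)|)$ for all $s\notin\Lambda$.
\end{lemma}

\begin{proof}
The distance from $i\omega$ to the line $\mathbb R\lambda_k$ is $|\omega|a_k/|\lambda_k|$, and $|i\omega-\lambda_k|\ge a_k$. Hence
\begin{equation}\label{dist}
\zeta\max(|\omega|,|\lambda_k|)\le|i\omega-\lambda_k|\le2\max(|\omega|,|\lambda_k|).
\end{equation}
(a) By (\ref{dist}), $\tau(\omega)\asymp\sum_k|\lambda_k|\max(|\omega|,|\lambda_k|)^{-2}$. This sum is a nonincreasing function of $|\omega|$, so
\[
W\asymp\sup_\omega|\omega|\tau(\omega)\asymp\sup_{\omega>0}\sum_k\min\Big(\frac{|\lambda_k|}\omega,\frac\omega{|\lambda_k|}\Big).
\]
Grouping the poles by octaves shows that the last expression is comparable to $m(\Lambda)$.

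(b) Let $T(s)=-\Theta'(s)/\Theta(s)=-\sum_k2a_k(s-\lambda_k)^{-1}(s-z_k)^{-1}$. By (\ref{dist}), $T$ is holomorphic on $D(i\omega,\zeta|\omega|/2)$ and bounded there by $4\tau(\omega)$. Both assertions follow from Cauchy's estimates, since $T(i\omega)=\tau(\omega)$ and $\log|\Theta(x+i\omega)|=-\re\int_0^xT(y+i\omega)\,dy$.

(c) Let $\epsilon=\min(\zeta/4,1/W)\asymp1/W$ and $\Sigma=\{s:\re s\le\epsilon|\im s|\}$. Outside the interior of $\Sigma$, the Kreiss condition gives $|sG(s)|\le2/\epsilon\lesssim W$. On $\partial\Sigma$, parts (a) and (b) give $\big|\log|\Theta|\big|\lesssim\epsilon W\le1$. The rational function $sG/\Theta$ has no pole in $\Sigma\cup\{\infty\}$. By the maximum principle it is $O(W)$ throughout $\Sigma$.
\end{proof}

For the rest of the section we put
\[
\delta=\tfrac14\min(1,W^{-1/4})\asymp W^{-1/4},
\]
and fix a smooth function $\rho:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

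\subsection{The upper bound}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm2}]
Let $G\in\RL$ with $\K(G)=1$. By scaling and continuity it suffices to bound
\[
g(1)=\frac1{2\pi}\lim_{\Omega\to\infty}\int_{-\Omega}^\Omega J(1+i\omega)\,d\omega,\qquad J(s)=e^sG(s).
\]
We split the integrand by means of the cutoff
\[
h(\omega)=\rho\Big(\frac{1-\tau(\omega)}\delta\Big)\,\rho\Big(\frac{|\omega|}{\delta W}\Big).
\]
The function $1-h$ vanishes outside $E_{1-2\delta}\cup[-2\delta W,2\delta W]$, and $|J(1+i\omega)|\le e$. The part weighted by $1-h$ is therefore at most
\begin{equation}\label{main}
\frac e{2\pi}\Big(\frac{2\pi W}{1-2\delta}+4\delta W\Big)=eW+O(\delta W).
\end{equation}

On the support of $h$ we have $\tau\le1-\delta$ and $|\omega|\ge\delta W$. Lemma \ref{sector}(b) gives $|h'(\omega)|\lesssim1/(\delta|\omega|)$. Let $\kappa=c\delta$, with $c>0$ small in terms of $\zeta$. By Lemma \ref{sector}(b) and (c), on this support,
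\begin{align*}
|J(x+i\omega)|&\lesssim W/|\omega| &&(0\le x\le1),\\
|J(-x+i\omega)|&\lesssim e^{-\delta x/2}\,W/|\omega| &&(0\le x\le\kappa|\omega|).
\end{align*}
Put $\gamma(\omega)=-\kappa|\omega|+i\omega$. Let $\Phi(\omega)$ be the integral of $J$ along the horizontal segment from $\gamma(\omega)$ to $1+i\omega$. These segments contain no poles, so
\[
\Phi'(\omega)=iJ(1+i\omega)-J(\gamma(\omega))\gamma'(\omega)\qquad(\omega\ne0).
\]
On the support of $h$ we have $|\Phi(\omega)|\lesssim W/(\delta|\omega|)$. We may thus integrate by parts without boundary terms. The part weighted by $h$ is bounded by a constant multiple of
\[
\int|h'||\Phi|+\int h\,|J\circ\gamma|
\lesssim\int_{\delta W}^\infty\frac{W}{\delta^2\omega^2}\,d\omega+\frac1\delta\int_0^\infty e^{-\delta\kappa\omega/2}\,d\omega\lesssim\delta^{-3}.
\]
Together with (\ref{main}) this gives $|g(1)|\le eW+O(W^{3/4})$.
\end{proof}

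\subsection{Attainment of the leading term}
The pure delay $e^{-s}$ has Kreiss norm $1/e$. We restrict it to the frequencies where $\tau>1$, and show that the resulting pulse is almost unchanged by projection onto $\RL$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm2}]
We may assume that $W$ is large in terms of $\zeta$, since otherwise it suffices to increase $c_\zeta$. After scaling, $(1+2\delta)|E_{1+2\delta}|\ge2\pi(W-1)$. Define
\[
\psi(\omega)=\rho\Big(\frac{\tau(\omega)-1}\delta\Big)\,\rho\Big(\frac{|\omega|}{\delta W}\Big)
\]
and
\[
f(t)=\frac1{2\pi}\int\psi(\omega)e^{i\omega t}\,d\omega,\qquad
q(t)=\frac1{2\pi}\int\psi(\omega)\overline{\Theta(i\omega)}\,e^{i\omega(t-1)}\,d\omega .
\]
We have $\psi=1$ on $E_{1+2\delta}\setminus[-2\delta W,2\delta W]$. On the support of $\psi$ we have $\tau\ge1+\delta$, and $\delta W\le|\omega|\lesssim W$ by Lemma \ref{sector}(a). Therefore
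\begin{equation}\label{f0}
f(0)\ge W-O(\delta W),\qquad|f'|\lesssim W^2.
\end{equation}

\emph{Step 1: decay of $f$ and $q$.} Put $L=\delta^2W$, so that $L\delta\asymp W^{1/4}$. Derivatives of the first factor of $\psi$ vanish where $\tau>2$. Lemma \ref{sector}(b) and the chain rule thus give $|\psi^{(l)}|\lesssim L^{-l}$. Twelve integrations by parts yield $|f(t)|\lesssim W(L|t|)^{-12}$. Hence
\begin{equation}\label{ftail}
|f(t)|\lesssim W^{-2}(1+|t|)^{-12}\qquad(|t|\ge\delta).
\end{equation}
For $t\ge0$ write the integrand of $q(t)$ as $\psi e^{i\varphi}$. On the support of $\psi$,
\[
\varphi'=\tau-1+t\ge\delta(1+t),\qquad\tau\le2\varphi'/\delta .
\]
For $l\ge1$, Lemma \ref{sector}(b) gives $|\varphi^{(l+1)}|\lesssim\tau(\delta W)^{-l}\lesssim\varphi'L^{-l}$, and so $|(1/\varphi')^{(l)}|\lesssim L^{-l}/\varphi'$. Each integration by parts against $e^{i\varphi}$ therefore gains a factor $(L\delta(1+t))^{-1}$. After twelve of them,
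\begin{equation}\label{qtail}
|q(t)|\lesssim W^{-2}(1+t)^{-12}\qquad(t\ge0).
\end{equation}

\emph{Step 2: projection.} Put
\[
G_1(s)=\int_0^\infty f(t-1)e^{-st}\,dt,\qquad Q(s)=\int_0^\infty q(t)e^{-st}\,dt,\qquad G=G_1-\Theta Q.
\]
Let $P_+$ be the orthogonal projection of $L^2(i\mathbb R)$ onto $H^2$. Then $\Theta P_+\overline\Theta$ is the orthogonal projection onto $\Theta H^2$, and $G=(P_+-\Theta P_+\overline\Theta)(\psi e^{-i\omega})$. Thus $G\in H^2\ominus\Theta H^2$. This space is spanned by the Cauchy kernels at the zeros of $\Theta$, together with their derivatives at multiple zeros, and so it equals $\RL$.

\emph{Step 3: the peak.} By Plancherel's theorem and (\ref{qtail}), the function $g(t)-f(t-1)$ has $L^2(0,\infty)$-norm $O(W^{-2})$. Averaging over $[1,1+W^{-2}]$ and using (\ref{f0}), we find
\begin{equation}\label{peak}
\M(G)\ge f(0)-O(1)\ge W-O(\delta W).
\end{equation}

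\emph{Step 4: the Kreiss norm.} Let $F_\delta(s)=\int_{-\delta}^\delta f(t)e^{-st}\,dt$. Since $0\le\psi\le1$, estimate (\ref{ftail}) gives $|F_\delta(i\omega)|\le1+O(W^{-2})$. The function $e^{-\delta s}F_\delta(s)$ is bounded and holomorphic in the right half-plane, so it obeys the same bound there. By (\ref{ftail}) and (\ref{qtail}), both $G_1(s)-e^{-s}F_\delta(s)$ and $\Theta(s)Q(s)$ are $O(W^{-2}/x)$, where $x=\re s>0$. Consequently
\[
x|G(s)|\le(1+O(W^{-2}))\,xe^{-(1-\delta)x}+O(W^{-2}).
\]
Taking the supremum gives $\K(G)\le1/e+O(\delta)$. Letting $s=x\to\infty$ gives $|g(0)|=O(W^{-2})$. Lemma \ref{matrix} and (\ref{peak}) now show that $\Gamma_0\ge eW-O(\delta W)=eW-O(W^{3/4})$.
\end{proof}

\section{Applications to pole configurations}\label{s5}

\subsection{Bounds independent of the order}

\begin{corollary}\label{cor1}
Given a family of lists in the open left half-plane, the ratio $\M/\K$ is bounded uniformly over the nonzero systems with poles in one of these lists if and only if $N$ is bounded on the family. For $\zeta$-damped lists,
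\[
\Gamma_0(\Lambda)\asymp\Gamma(\Lambda)\asymp m(\Lambda),
\]
with constants depending only on $\zeta$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{thm1}. For the second, Theorem \ref{thm1} and Lemma \ref{basic} give $\Gamma_0\ge c_0W/2$. Theorem \ref{thm2} and Lemma \ref{sector}(a) give $\Gamma\lesssim W\asymp m(\Lambda)$.
\end{proof}

For instance, for the poles $-2,-4,\dots,-2^n$ the factor $en$ may be replaced by an absolute constant. The next example shows the effect of weak damping.

\begin{example}
Let $b\ge2$, and let $\Lambda$ consist of the $n=2p$ poles $2^k(-1\pm ib)$, $1\le k\le p$. We show that
\[
\Gamma(\Lambda)\asymp\min(n,\log b),\qquad W\lesssim1,
\]
with absolute constants. In particular, the damping hypothesis cannot be dropped from Theorem \ref{thm2}.

For $t=2^{-p}$ all frequencies $b2^k$ lie in $E_t$, and those with $b2^k\ge2\pi2^p$ are $2\pi/t$-separated. Together with $N\ge1$ this gives $N\gtrsim\min(n,\log b)$.

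Conversely, fix $t>0$. The poles with $2^k\ge32/t$ contribute at most $t/4$ to $\tau$. Those with $b2^k\le1/t$ contribute at most $t/4$ when $|\omega|\ge5/t$. The remaining list $\Lambda'$ has $O(\log b)$ members, and $E_t\subset[-5/t,5/t]\cup E_{t/2}(\Lambda')$. Lemma \ref{basic} gives $N\lesssim\min(n,\log b)$, and Theorem \ref{thm1} applies.

Finally, for a fixed $c>0$, the contribution of a pole of index $k$ to $\tau$ exceeds $c\,t(2^kt)^{1/2}$ only on an interval of length $O((2^kt)^{1/4}/t)$. We sum both quantities over $2^kt<32$. For small absolute $c$ this gives $t|E_{t/2}(\Lambda')|\lesssim1$, and hence $W\lesssim1$.
\end{example}

\subsection{A prescribed damping ratio}
Any fixed positive lower bound on the damping ratio lowers the leading constant $e$ in (\ref{AN}).

\begin{corollary}\label{cor2}
Let $\Lambda$ be $\zeta$-damped. Then
\[
\Gamma(\Lambda)\le\frac{en}{1+\zeta}+c_\zeta n^{3/4}.
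\]
If $\Lambda$ is also symmetric, then
\[
\Gamma(\Lambda)\le\frac{en}{\pi\zeta}+c_\zeta n^{3/4}.
\]
For $1/\sqrt2\le\zeta\le1$, the suprema of $\Gamma$ and of $\Gamma_0$ over the symmetric $\zeta$-damped lists of length $n$ are both $en/(\pi\zeta)+O(n^{3/4})$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm2} and the inequality $W\le n$, it suffices to estimate $W$. Suppose that $E_t\neq\emptyset$ and $\Omega=\max E_t>0$. For $\omega\ge\Omega$, (\ref{dist}) gives
\[
|i\omega-\lambda_k|\le|i\Omega-\lambda_k|\Big(1+\frac{\omega-\Omega}{\zeta\Omega}\Big),
\]
so that $\int_\Omega^\infty\tau\ge t\zeta\Omega$. The same argument applies to the left of $\min E_t$ if that number is negative. Hence the integral of $\tau$ outside $E_t$ is at least $\zeta t|E_t|$. It follows that $2\pi n\ge(1+\zeta)t|E_t|$, that is, $W\le n/(1+\zeta)$.

A conjugate pair of modulus $\varrho$ and damping ratio $\xi\ge\zeta$ has group delay
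\begin{equation}\label{pair}
\frac{4\xi\varrho(\varrho^2+\omega^2)}{(\varrho^2-\omega^2)^2+4\xi^2\varrho^2\omega^2}
=\frac1{|\omega|}\,\frac{2\xi y}{y^2-1+\xi^2},\qquad y=\frac{\varrho^2+\omega^2}{2\varrho|\omega|}\ge1.
\end{equation}
The last fraction decreases in $y$, so (\ref{pair}) is at most $2/(\zeta|\omega|)$. A real pole contributes at most $1/|\omega|$. For symmetric $\Lambda$ we obtain $\tau(\omega)\le n/(\zeta|\omega|)$, and hence $W\le n/(\pi\zeta)$.

For $\varrho=1$ and $\xi=\zeta$, expression (\ref{pair}) is at least $2/\zeta$ exactly when
\[
(1-\omega^2)(2\zeta^2-1+\omega^2)\ge0.
\]
If $\zeta\ge1/\sqrt2$, this holds on $[-1,1]$. Take this pair $\lfloor n/2\rfloor$ times, and add the pole $-1$ if $n$ is odd. Then $\tau\ge(n-1)/\zeta$ on $[-1,1]$, so $W\ge(n-1)/(\pi\zeta)$.
\end{proof}

\subsection{Real poles}
For real poles a direct argument gives an explicit factor, which is smaller than $en$ for every $n\ge2$.

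\begin{proposition}\label{real}
If $G$ has poles in a list of $n$ negative real numbers, then
\[
\M(G)\le\frac e\pi\,(1+\sqrt n)^2\,\K(G).
\]
No constant smaller than $e/\pi$ makes this true for all $n$.
\end{proposition}

\begin{proof}
Optimality is the case $\zeta=1$ of Corollary \ref{cor2}. For the bound, let $G$ be scalar with $\K(G)=1$. It suffices to estimate $g(1)$. The function $F(s)=G(s+1)$ is bounded by $1$ on the imaginary axis. With $b_k=1+a_k$, the maximum principle gives $|F(s)|\le\prod_k|s-b_k|/|s+b_k|$ in the left half-plane. At $s=-x\pm i\Omega$, where $x,\Omega>0$,
\[
\log\frac{|s-b_k|}{|s+b_k|}=\int_{b_k-x}^{b_k+x}\frac{y\,dy}{y^2+\Omega^2}\le\frac x\Omega .
\]
We integrate $e^{s+1}F(s)$ around the half-strip $\{\re s<0,\ |\im s|<\Omega\}$, which contains all its poles. For $\Omega>n$ this gives
\[
|g(1)|\le\frac e{2\pi}\Big(2\Omega+2\int_0^\infty e^{-x+nx/\Omega}\,dx\Big)=\frac e\pi\Big(\Omega+\frac\Omega{\Omega-n}\Big).
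\]
The choice $\Omega=n+\sqrt n$ proves the claim.
\end{proof}

\begin{remark}
Concerning the left inequality in (\ref{AN}), it is left open in \cite[Section 4.3]{AN} whether $\overline\sigma(CB)<\K(G)=\M(G)$ can occur. For stable $G$ it cannot. Suppose that $\overline\sigma(CB)<\M(G)$, and put $I(x)=\int_0^\infty xe^{-xt}\,\overline\sigma(g(t))\,dt$. This function is continuous and strictly smaller than $\M(G)$ on $(0,\infty)$. Its limits at $0$ and $\infty$ are $0$ and $\overline\sigma(CB)$. Hence $\K(G)\le\sup_xI(x)<\M(G)$.
\end{remark}

\section{Conclusion}\label{s6}
For any prescribed stable poles, the worst ratio of the transient peak to the Kreiss system norm is comparable to the effective order $N$. Under a fixed positive lower bound on the damping ratio, it is comparable to the largest number of poles per octave, and its leading term is $eW$. Minimizing the Kreiss norm under such a constraint therefore controls the peak up to a factor which depends on how the poles cluster rather than on their total number.

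We have not optimized the constants $c_0$, $c_1$, $c_\zeta$, and we do not know whether the exponent $3/4$ is best. The exact leading constant in Corollary \ref{cor2} for symmetric lists with $\zeta<1/\sqrt2$ also remains open. Theorem \ref{thm2} reduces it to maximizing the weak $L^1$-norm of a sum of Poisson kernels with poles in a sector.

\begin{thebibliography}{99}

\bibitem{AN} P.~Apkarian and D.~Noll, ``Minimizing transients via the Kreiss system norm,'' arXiv:2309.04718, 2023.

\bibitem{Kreiss} H.-O.~Kreiss, ``\"Uber die Stabilit\"atsdefinition f\"ur Differenzengleichungen die partielle Differentialgleichungen approximieren,'' \emph{BIT}, vol.~2, pp.~153--181, 1962.

\bibitem{LT} R.~J.~LeVeque and L.~N.~Trefethen, ``On the resolvent condition in the Kreiss matrix theorem,'' \emph{BIT}, vol.~24, pp.~584--591, 1984.

\bibitem{Spijker} M.~N.~Spijker, ``On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem,'' \emph{BIT}, vol.~31, pp.~551--555, 1991.

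\bibitem{Kra} J.~F.~B.~M.~Kraaijevanger, ``Two counterexamples related to the Kreiss matrix theorem,'' \emph{BIT}, vol.~34, pp.~113--119, 1994.

\bibitem{Vitse} P.~Vitse, ``Functional calculus under Kreiss type conditions,'' \emph{Math. Nachr.}, vol.~278, pp.~1811--1822, 2005.

\bibitem{Nik} N.~Nikolski, ``Sublinear dimension growth in the Kreiss Matrix Theorem,'' \emph{Algebra i Analiz}, vol.~25, no.~3, pp.~3--51, 2013.

\bibitem{NN} T.~Nguyen-Cung and B.~T.~Nguyen, ``Inertia-sensitive Kreiss bounds for $J$-selfadjoint matrices,'' arXiv:2608.29823, 2026.

\bibitem{ER} O.~El-Fallah and T.~Ransford, ``Extremal growth of powers of operators satisfying resolvent conditions of Kreiss--Ritt type,'' \emph{J. Funct. Anal.}, vol.~196, pp.~135--154, 2002.

\bibitem{LZ} X.~Li and B.~Zhou, ``Sharp similarity bounds for transient peaks of matrix powers and exponentials,'' arXiv:2612.44172.

\bibitem{Bar} A.~D.~Baranov, ``Bernstein-type inequalities for shift-coinvariant subspaces and their applications to Carleson embeddings,'' \emph{J. Funct. Anal.}, vol.~223, pp.~116--146, 2005.

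\bibitem{BZ} A.~Baranov and R.~Zarouf, ``A model space approach to some classical inequalities for rational functions,'' arXiv:1310.1182, 2013.

\bibitem{Gar} J.~B.~Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{STW} M.~N.~Spijker, S.~Tracogna, and B.~D.~Welfert, ``About the sharpness of the stability estimates in the Kreiss matrix theorem,'' \emph{Math. Comp.}, vol.~72, pp.~697--713, 2003.

\bibitem{CTY} N.~Chalmoukis, G.~Tsikalas, and D.~Yakubovich, ``Operators with small Kreiss constants,'' arXiv:2512.10025, 2025.

\bibitem{Riesz} F.~Riesz, ``Sur un th\'eor\`eme de maximum de MM.~Hardy et Littlewood,'' \emph{J. London Math. Soc.}, vol.~7, pp.~10--13, 1932.

\end{thebibliography}

\end{document}
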